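\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for CSIM-Based Sparse Recovery of Missing Image Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Javaheri, Zayyani and Marvasti for sparse recovery with the Convex SIMilarity (CSIM) index. One orthogonal projection reduces the five updates of their algorithm to two. One monotonicity inequality then shows both that the Euclidean distance to any fixed point cannot increase and that the steps tend to zero. The proof needs no auxiliary constants, no strong convexity and no convergence theorem for splitting methods. It allows any starting point and any dictionary, and the minimizer need not be unique. The same inequality also gives the sharp constant in the condition on the linearization parameter.
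\end{abstract}

\section{Introduction}

Missing samples of an image can often be restored from a sparse representation in a dictionary. Javaheri, Zayyani and Marvasti \cite{JZM} formulate this task as $\ell_1$-minimization with a perceptual fidelity term, the CSIM index. They solve it by a variant of the Alternating Direction Method of Multipliers (ADMM), named CSIM-ALM. Their main result \cite[Theorem 4]{JZM} is that this algorithm converges to a global minimizer.

There are several general ways to obtain such a result. One class of proofs treats the algorithm as a two-block proximal ADMM and constructs a Lyapunov function \cite{Fazel,Jin}. A second class passes to Douglas--Rachford Splitting (DRS) \cite{EB,OV}, or to a Proximal Point Algorithm (PPA) with a singular metric \cite{Condat,Bredies}. There are also short analyses of the averaged iterates \cite{HY,LuYang}, whereas the theorem concerns the iterates themselves.

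The closest earlier work deals with problems in which one block has a linear cost, a setting that goes back to Gabay and Mercier \cite{GM}. Chen, Li, Sun and Toh \cite{CLST} show that ADMM is then equivalent to a proximal Augmented Lagrangian Method (ALM). The linearized ALM, also called Bregmanized operator splitting, is analyzed in \cite{ZBO}. Its optimal step-size constant $4/3$ is obtained in \cite{HMY}; see also \cite{BUG}.

In this paper, we use an elementary form of the equivalence between ADMM and ALM to shorten the convergence proof. After the reduction, the only term of unfavorable sign in the descent inequality is the difference of two consecutive residuals, and the same inequality drives these residuals to zero. The proof consists of the reduction in Section \ref{sec:reduced}, the argument in Appendix \ref{app:conv} and the description of the fixed points in Lemma \ref{lem:fix}. Section \ref{sec:compare} compares it with the existing proofs.

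\section{The CSIM Index}

Let $z\in\Real^n$, $n\ge2$, be an error signal with mean $\bar z$. The index and the fidelity term used in \cite{JZM} are:
\begin{align*}
\mathrm{CSIM}(z)&=k_1\bar z^2+\frac{k_2}{n-1}\|z-\bar z\mathbf 1\|^2,\\
h(z)&=\mathrm{CSIM}(z)+\gamma\|z\|^2.
\end{align*}
Here $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. For $k_1,k_2,\gamma\ge0$, the function $h$ is a nonnegative quadratic form, hence convex. The convergence proof uses nothing else about it.

\section{Statement of The Problem}

Given a dictionary $D\in\Real^{n\times p}$, a sampling matrix $M\in\Real^{n\times n}$, observations $y\in\Real^n$ and $\alpha>0$, the problem is:
\begin{equation}
\label{eq:F}
\min_{s}\ F(s)=h(MDs-y)+\alpha\|s\|_1 .
\end{equation}
With the constraints $x=Ds$ and $z=Mx-y$, and penalties $\sigma_1,\sigma_2>0$, the augmented Lagrangian is:
\begin{align*}
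\mathcal L={}&h(z)+\alpha\|s\|_1+\mu_1^T(x-Ds)+\tfrac{\sigma_1}{2}\|x-Ds\|^2\\
&+\mu_2^T(z-Mx+y)+\tfrac{\sigma_2}{2}\|z-Mx+y\|^2 .
\end{align*}
A superscript $+$ denotes the next iterate and $(t)$ the $t$-th one. For a linearization parameter $\lambda>0$, one iteration of CSIM-ALM is:
\begin{subequations}
\label{eq:alg}
\begin{align}
x^+&=\argmin_{x}\ \mathcal L(x,s,z,\mu_1,\mu_2),\label{eq:x}\\
s^+&=\argmin_{s'}\ \alpha\|s'\|_1+\tfrac{\lambda\sigma_1}{2}\|s'-a_1\|^2,\label{eq:s}\\
z^+&=\argmin_{z'}\ h(z')+\tfrac{\sigma_2}{2}\|z'-a_2\|^2,\label{eq:z}\\
\mu_1^+&=\mu_1+\sigma_1(x^+-Ds^+),\label{eq:m1}\\
\mu_2^+&=\mu_2+\sigma_2(z^+-Mx^++y),\label{eq:m2}
\end{align}
\end{subequations}
where
\begin{align*}
a_1&=s+\tfrac1\lambda D^T(x^+-Ds+\mu_1/\sigma_1),\\
a_2&=Mx^+-y-\mu_2/\sigma_2 .
\end{align*}
Step \eqref{eq:s} is soft thresholding of $a_1$ at level $\alpha/(\lambda\sigma_1)$, and step \eqref{eq:z} minimizes $\mathcal L$ exactly in $z$. Theorem 4 of \cite{JZM} asserts convergence to a solution of \eqref{eq:F} when $k_1,k_2,\gamma>0$ and $\lambda>\|D\|^2$. (The quantity $\|D\|^2$ is written $\lambda_{\max}(D)$ there.)

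\section{The Reduced Algorithm}
\label{sec:reduced}

We first absorb the weights into the variables:
\begin{gather*}
v=\begin{pmatrix}\sqrt{\lambda\sigma_1}\,s\\ \sqrt{\sigma_2}\,z\end{pmatrix},\quad
u=\begin{pmatrix}\mu_1/\sqrt{\sigma_1}\\ -\mu_2/\sqrt{\sigma_2}\end{pmatrix},\quad
c=\begin{pmatrix}0\\ \sqrt{\sigma_2}\,y\end{pmatrix},\\
A=\begin{pmatrix}\sqrt{\sigma_1}\,I\\ \sqrt{\sigma_2}\,M\end{pmatrix},\quad
B=\begin{pmatrix}D/\sqrt\lambda&0\\0&I\end{pmatrix}.
\end{gather*}
With the convex function $g(v)=\alpha\|s\|_1+h(z)$, we have:
\begin{equation*}
\mathcal L=g(v)+\tfrac12\|u+Ax-Bv-c\|^2-\tfrac12\|u\|^2 .
\end{equation*}
Let $\Pi$ be the orthogonal projection onto $\Nc=\ker A^T$, so that $\Pi A=0$. Define the projected multiplier and residual:
\begin{equation*}
q=\Pi u,\qquad e(v)=\Pi(Bv+c).
\end{equation*}

\subsection{$x$ sub-problem}
Step \eqref{eq:x} is a least-squares problem with the injective matrix $A$. Its solution cancels the component of $u-Bv-c$ in the range of $A$ and leaves the component in $\Nc$. Hence:
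\begin{equation}
\label{eq:r}
r:=u+Ax^+-Bv-c=q-e(v).
\end{equation}

\subsection{$s$ and $z$ sub-problems}
The two blocks of $r$ are $\sqrt{\sigma_1}(x^+-Ds+\mu_1/\sigma_1)$ and $\sqrt{\sigma_2}(a_2-z)$. Those of $v+B^Tr$ are therefore $\sqrt{\lambda\sigma_1}\,a_1$ and $\sqrt{\sigma_2}\,a_2$. Thus \eqref{eq:s} and \eqref{eq:z} together read $v^+=\prox_g(v+B^Tr)$, where
\begin{equation*}
\prox_g(a)=\argmin_{v'}\ g(v')+\tfrac12\|v'-a\|^2 .
\end{equation*}
This minimizer is the unique $v'$ with $a-v'\in\partial g(v')$. It is continuous in $a$, being soft thresholding in the first block and a linear map in the second.

\subsection{Multipliers update}
Steps \eqref{eq:m1} and \eqref{eq:m2} read:
\begin{equation}
\label{eq:u}
u^+=u+Ax^+-Bv^+-c=r+B(v-v^+).
\end{equation}
Applying $\Pi$ to the first equality removes $x^+$. The pair $w=(v,q)$ therefore evolves on its own:
\begin{equation}
\label{eq:T}
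\boxed{\begin{aligned}
v^+&=\prox_g\!\big(v+B^T(q-e(v))\big),\\
q^+&=q-e(v^+).
\end{aligned}}
\end{equation}
This is the linearized ALM for minimizing $g(v)$ subject to $e(v)=0$. We write it as $w^+=T(w)$, where $T$ is a continuous map of $\Real^{p+n}\times\Nc$ into itself.

The following statement contains \cite[Theorem 4]{JZM}.

\begin{theorem}
\label{thm:main}
Let $D$, $M$, $y$ be arbitrary, $k_1,k_2,\gamma\ge0$ and $\alpha,\sigma_1,\sigma_2,\lambda>0$. If $\lambda\ge\|D\|^2$, then all five sequences generated by \eqref{eq:alg} converge, from any starting point. The limit $s^\ast$ is a global minimizer of \eqref{eq:F}, and the other limits are:
\begin{gather*}
x^\ast=Ds^\ast,\qquad z^\ast=MDs^\ast-y,\\
\mu_2^\ast=-\nabla h(z^\ast),\qquad \mu_1^\ast=M^T\mu_2^\ast .
\end{gather*}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

\subsection{The choice of the parameter $\lambda$}
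The inequality behind Theorem \ref{thm:main} also shows how far $\lambda$ can be lowered.

\begin{theorem}
\label{thm:sharp}
Let $M$ be diagonal with entries in $\{0,1\}$, and put
\begin{equation*}
\theta=\frac{3\sigma_2}{\sigma_1+4\sigma_2}<\frac34 .
\end{equation*}
Theorem \ref{thm:main} remains true with $\lambda\ge\|D\|^2$ replaced by $\lambda>\theta\|MD\|^2$. For every $\sigma_1,\sigma_2>0$, this fails if $\theta$ is replaced by a smaller constant.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:sharp}.
\end{IEEEproof}

The simulations in \cite{JZM} use $\sigma_2=5\sigma_1$, which gives $\theta=5/7$.

\subsection{Remark}
As in \cite[Appendix C]{JZM}, the convergence statement concerns iteration \eqref{eq:alg} with fixed parameters. Since the starting point is arbitrary, it also covers a continuation scheme in which $\alpha$ reaches a positive floor after finitely many steps.

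The enhanced algorithm in \cite{JZM} also overwrites the observed entries of $x$ with those of $y=My$. No such theorem can cover that step. If all the sequences converged, the limit would satisfy $MDs=y$. A minimizer of $F$ with zero residual satisfies $0\in\partial\|s\|_1$, which forces $s=0$ and $y=0$.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

Viewed as a two-block proximal ADMM, iteration \eqref{eq:alg} has no proximal term in $x$ and none in $z$. In this situation the delicate point is to show that $v-v^+\to0$; see \cite[Section 2]{BBC}. The existing proofs bring in an extra device for it.

\begin{enumerate}
\item The proof in \cite{JZM} uses the strong convexity of $h$, a reweighted norm and three applications of Young's inequality. Four constants must then be chosen compatibly.

\item The general Lyapunov proof, as in \cite{Fazel} and \cite[Lemma 2.4]{Jin}, uses three monotonicity inequalities, one of them between consecutive iterates. It also adds the previous step to the Lyapunov function.

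\item The PPA proof of \eqref{eq:T} measures $v$ in the metric $I-B^T\Pi B$. This matrix is singular as soon as one sample is missing: take $s=0$ and $z$ supported on that sample. The usual argument for $\|\Pi B\|<1$ \cite{ZBO} therefore does not apply. One needs the theory of degenerate metrics \cite{Condat,Bredies}, or a lifting to DRS by a matrix square root \cite{OV} followed by the convergence proof for DRS.
\end{enumerate}

Appendix \ref{app:conv} uses one monotonicity inequality and the Euclidean norm, and none of these devices. Its ingredients are classical. Inequality \eqref{eq:key} is a rearrangement of the PPA inequality for \eqref{eq:T}, and it has counterparts for unreduced ADMM in \cite{HY} and \cite[Proposition 2.1]{Jin}. The final compactness step is the Fej\'er--Opial argument \cite{Opial}. The saving comes from projecting first and then keeping the Euclidean norm. The unfavorable term $\|B(v-v^+)\|^2$ of the unreduced inequality becomes $\|e(v)-e(v^+)\|^2$, which tends to zero with the residual.

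\section{Conclusion}

Projecting out the variable $x$ turns CSIM-ALM into a two-line recursion. Its convergence follows from the monotonicity of one subdifferential and the expansion of two squares. This proves the theorem of \cite{JZM} under weaker hypotheses, and the parallelogram law extends it to the sharp constant in the bound on $\lambda$.

\appendices

\section{Proof of Convergence (Theorem \ref{thm:main})}
\label{app:conv}

By Lemma \ref{lem:fix}, $T$ has a fixed point. Let $w^\ast=(v^\ast,q^\ast)$ be any one, so that $e(v^\ast)=0$ and $B^Tq^\ast\in\partial g(v^\ast)$. Let $\Delta$ denote the deviation from it, as in $\Delta v=v-v^\ast$, and write $e=e(v)$, $e^+=e(v^+)$ and $d=v-v^+$.

\subsubsection{Descent}
By \eqref{eq:T}, $d+B^T(q-e)\in\partial g(v^+)$. Adding the subgradient inequalities of $g$ at $v^+$ and at $v^\ast$ gives:
\begin{equation*}
0\le\langle\Delta v^+,d\rangle+\langle B\Delta v^+,\Delta q-e\rangle .
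\end{equation*}
Since $\Delta q-e\in\Nc$, we may replace $B\Delta v^+$ by its projection $\Pi B\Delta v^+=e^+$. Squaring $\Delta v=\Delta v^++d$ and $\Delta q^+=\Delta q-e^+$, we thus obtain:
\begin{align*}
\|\Delta v^+\|^2&\le\|\Delta v\|^2-\|d\|^2+2\langle e^+,\Delta q-e\rangle,\\
\|\Delta q^+\|^2&=\|\Delta q\|^2+\|e^+\|^2-2\langle e^+,\Delta q\rangle .
\end{align*}
Their sum is the following inequality, valid for every $\lambda>0$:
\begin{equation}
\label{eq:key}
\|\Delta w\|^2-\|\Delta w^+\|^2\ge\|e\|^2+\big(\|d\|^2-\|e-e^+\|^2\big).
\end{equation}

\subsubsection{The steps vanish}
We have $e-e^+=\Pi Bd$, and $\lambda\ge\|D\|^2$ gives $\|B\|\le1$. The bracket in \eqref{eq:key} is therefore nonnegative. Hence $\|\Delta w^{(t)}\|$ is nonincreasing, the left side of \eqref{eq:key} tends to zero, and so do both terms on the right. The first gives $e^{(t)}\to0$, and the second then gives $d^{(t)}\to0$. Thus:
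\begin{equation*}
w^{(t)}-T(w^{(t)})=(d^{(t)},e^{(t+1)})\to0 .
\end{equation*}

\subsubsection{The limit}
The bounded sequence $w^{(t)}$ has a cluster point, which is fixed by $T$ by continuity. Take this point as $w^\ast$. The distance from $w^{(t)}$ to $w^\ast$ is nonincreasing and tends to zero along a subsequence, so $w^{(t)}\to w^\ast$. In particular $s^{(t)}$ and $z^{(t)}$ converge. By \eqref{eq:r} and \eqref{eq:u}:
\begin{equation*}
u^{(t+1)}=q^{(t)}-e^{(t)}+Bd^{(t)}\to q^\ast .
\end{equation*}
So both multipliers converge, and \eqref{eq:m1} gives $x^{(t)}\to Ds^\ast$. Lemma \ref{lem:fix} shows that $s^\ast$ minimizes $F$ and identifies the remaining limits. \hfill\IEEEQED

\section{Proof of the Bound on $\lambda$ (Theorem \ref{thm:sharp})}
\label{app:sharp}

\subsubsection{Sufficiency}
Put $K=\Pi B$. A nonzero $q\in\Nc$ has the form $(M\mu/\sqrt{\sigma_1},-\mu/\sqrt{\sigma_2})$ with $\mu\ne0$. Since $M=M^T=M^2$ and $\|MD\|^2/\lambda<1/\theta$:
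\begin{align*}
\|B^Tq\|^2&=\frac{\|(MD)^TM\mu\|^2}{\lambda\sigma_1}+\frac{\|\mu\|^2}{\sigma_2}\\
&\le\Big(\frac{4}{3\sigma_1}+\frac1{3\sigma_2}\Big)\|M\mu\|^2+\frac{\|\mu\|^2}{\sigma_2}\le\frac43\|q\|^2 .
\end{align*}
The first inequality is strict if $M\mu\ne0$, and the second if $M\mu=0$. Hence $\|K\|^2<4/3$, and $|w|^2=\|w\|^2-\frac12\|Kv\|^2$ defines a norm. Since $e=K\Delta v$ and $e-e^+=Kd$, the parallelogram law turns \eqref{eq:key} into:
\begin{equation*}
|\Delta w|^2-|\Delta w^+|^2\ge\tfrac14\|e+e^+\|^2+\big(\|d\|^2-\tfrac34\|Kd\|^2\big).
\end{equation*}
The bracket is positive definite in $d$. So $|\Delta w^{(t)}|$ is nonincreasing, and $d$, $e+e^+$ and $e-e^+$ all tend to zero. The last step of Appendix \ref{app:conv} now applies with the norm $|\cdot|$.

\subsubsection{Sharpness}
Let $0<\lambda<\theta$, $M=D=I$ and $y=0$. We take all vectors to be multiples of $\mathbf 1$ and identify them with scalars. Then $\nabla h(z)=\kappa z$ with $\kappa=2(k_1/n+\gamma)$, whatever $k_2$ is. Set:
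\begin{gather*}
\rho=3\Big(\frac2{\sigma_1}+\frac2{\sigma_2}-\frac3{2\sigma_2+\kappa}\Big)^{-1},\\
\zeta=\frac{\rho}{2\sigma_2+\kappa},\qquad\alpha=\rho-2\lambda\sigma_1 .
\end{gather*}
As $\kappa\to0$ we have $\rho\to2\theta\sigma_1$, so $\alpha>0$ for small positive $k_1$ and $\gamma$. Start from:
\begin{equation*}
(s,z,\mu_1,\mu_2)=(-1,\ \zeta,\ 2\sigma_1-\rho,\ -\kappa\zeta).
\end{equation*}
The number $x^+=2\rho/\sigma_1-3=3\zeta-2\rho/\sigma_2$ satisfies
\begin{equation*}
\mu_1+\sigma_1(x^+-s)=\rho=\mu_2+\sigma_2(z-x^+),
\end{equation*}
so it solves \eqref{eq:x}. Step \eqref{eq:s} thresholds $\rho/(\lambda\sigma_1)-1$ at level $\rho/(\lambda\sigma_1)-2$, giving $s^+=1$. Step \eqref{eq:z} reads $\kappa z^++\rho+\sigma_2(z^+-\zeta)=0$, giving $z^+=-\zeta$. Finally, $\mu_1^+=\rho-2\sigma_1$ and $\mu_2^+=\rho-2\sigma_2\zeta=\kappa\zeta$. The state has changed sign. Since the iteration is an odd map when $y=0$, the sequence $s^{(t)}$ alternates between $-1$ and $1$ forever. \hfill\IEEEQED

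\section{Lemma and Proof}

\begin{lemma}
\label{lem:fix}
For $(v,q)\in\Real^{p+n}\times\Nc$, the following are equivalent:
\begin{enumerate}
\item[(a)] $(v,q)$ is a fixed point of $T$;
\item[(b)] $e(v)=0$ and $B^Tq\in\partial g(v)$;
\item[(c)] $s$ minimizes $F$, $z=MDs-y$, and $q=(M^T\mu/\sqrt{\sigma_1},-\mu/\sqrt{\sigma_2})$ with $\mu=-\nabla h(z)$.
\end{enumerate}
Moreover, such a point exists.
\end{lemma}
\begin{IEEEproof}
The equivalence of (a) and (b) is read off from \eqref{eq:T}. The condition $e(v)=0$ says that $Bv+c=Ax$ for some $x$, that is, $z=MDs-y$. The elements of $\Nc$ are exactly the vectors $q=(M^T\mu/\sqrt{\sigma_1},-\mu/\sqrt{\sigma_2})$ with $\mu\in\Real^n$. For such $q$, the two blocks of $B^Tq\in\partial g(v)$ are:
\begin{equation*}
D^TM^T\mu\in\alpha\,\partial\|s\|_1,\qquad\mu=-\nabla h(z).
\end{equation*}
After substituting for $\mu$ and $z$, the inclusion becomes $0\in\partial F(s)$. So (b) and (c) are equivalent. Finally, $F$ has a minimizer, because it is continuous and $F(s)\ge\alpha\|s\|_1$.
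\end{IEEEproof}

\end{document}
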